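# The Complexity of Infinite Horizon Markov Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational complexity of equilibrium in the textbook incomplete markets economy. This economy has one commodity, one riskless bond, a common debt limit, finitely many Markov shocks, and $n$ consumers with identical constant relative risk aversion (CRRA) preferences. Fix any rational discount factor and any rational coefficient of risk aversion, including logarithmic utility. We prove that approximating the initial bond price to within a fixed constant is EXP-hard. This holds for exact Radner equilibria and for approximate ones, even when all equilibria agree on the answer.

We also determine how the running time depends on the number of consumers. If $L$ bounds the size of the economy, an $\varepsilon$-recursive Radner equilibrium exists and can be computed in time $(L/\varepsilon)^{O(n)}$. For every sufficiently large fixed $n$, every deterministic algorithm needs time $(L/\varepsilon)^{\Omega(n)}$. The lower bound uses no complexity-theoretic conjecture and no oracle. Finally, unless $\mathrm{EXP}\subseteq \mathrm{P/poly}$, polynomial-size neural networks cannot represent approximate recursive equilibria of all such economies, however they are trained.

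## 1 Introduction

In 1972, Roy Radner described an economy as a sequence of markets in which consumers correctly anticipate future prices. If asset markets are complete and consumers share the same CRRA preferences, this asks little of them, because prices are explicit functions of the aggregate endowment. If markets are incomplete, as in the bond economy of Huggett (1993), today's interest rate depends on how wealth is distributed today and on how it would be distributed after every possible sequence of shocks. A **recursive Radner equilibrium** is then a function of the wealth distribution, and tabulating this function takes time exponential in the number of consumers.

Much of computational macroeconomics is an effort to avoid this table. Krusell and Smith (1998) replace the distribution by a few moments. More recent methods replace the table by a neural network (Maliar et al., 2021; Azinovic et al., 2022), in the hope of taming the curse of dimensionality (Fernández-Villaverde et al., 2024). Moll (2025) argues instead that the forecasting problem is so hard that rational expectations should be given up in these models. To our knowledge, no theorem has established whether the difficulty lies in the models or only in the known methods.

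Goktas, Zhao, Chen, and Greenwald (2025) approach this question with the tools of algorithmic game theory. They formulate infinite horizon Markov exchange economies as pseudo-games, and give a polynomial-time method for approximating stationary points of exploitability, a measure of total regret. They also observe that no class of genuinely dynamic stochastic economies was known in which equilibria themselves can be computed in polynomial time. Two questions remain. When can equilibria be computed efficiently? And are dynamic economies harder than static ones, for which approximate equilibrium is typically PPAD-complete?

**Contributions.** We answer both questions for one-bond economies.

In Section 3, we introduce counter games, a class of two-player games whose memory can be stored in a wealth distribution. We show that they simulate long computations (Lemma 1).

In Section 4, we state our main results. Approximate recursive Radner equilibria can be computed in time $(L/\varepsilon)^{O(n)}$, which is polynomial for any fixed number of consumers (Theorem 1). This exponent is optimal up to a constant factor, even if one only wants to know whether the initial bond price is high or low. When $n$ is part of the input, that question is EXP-complete (Theorem 2). We also obtain a conditional lower bound on the size of equilibrium policy networks (Corollary 1). Theorem 1 quantifies known methods, and Theorem 2 is the main contribution. To our knowledge, it is the first unconditional superpolynomial time lower bound for competitive equilibrium in explicitly given economies.

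In Section 5, we build an economy whose prices solve a given counter game (Theorem 3). Shocks select the moves, bond holdings store the counters, and prices report the winner backwards through time. The obstacle is that a price normally responds less than one for one to the next period's price, so the report fades. We overcome it with a group of consumers, each saving against a different rare shock, whose total demand for the bond *rises* with its price. This group cancels the slope of the rest of the market and makes the price sharply sensitive to expectations. It works for every discount factor and every degree of risk aversion.

Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Preliminaries

**Notation.** We write $\Delta_n$ for the unit simplex in $\mathbb R^n$, $x_+=\max\{x,0\}$, and $\operatorname{clip}(x)=\min\{x_+,1\}$. For a nonnegative vector $r$, $|r|$ is the sum of its entries.

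Throughout, we fix a rational **discount factor** $\beta\in(0,1)$ and a rational **risk aversion** $\gamma>0$. The utility function is $u(c)=c^{1-\gamma}/(1-\gamma)$, or $u(c)=\log c$ if $\gamma=1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$ and $\gamma$, unless a subscript indicates otherwise.

**Terminology.** Algorithms are deterministic multitape Turing machines. EXP is the class of languages decidable in time $2^{\mathrm{poly}(N)}$ on inputs of length $N$, and P/poly is the class of languages with polynomial-size circuits. We use two classical facts (Hartmanis and Stearns, 1965; Hennie and Stearns, 1966). First, for every integer $j\ge1$, some language is decidable in time $O(N^{j+1})$ but not in time $O(N^j)$. Second, a one-tape machine can simulate $T\geq N$ steps of a multitape machine in a number of steps quadratic in $T$.

## 3 Counter Games

### 3.1 Model

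A **counter game** with $k$ counters is a finite directed graph with a start vertex $v_0$. A vertex without successors is **terminal**, and every other vertex belongs to one of two players, Max and Min. Each vertex $v$ has an **update** $d(v)\in(\mathbb Z\cup\{-\infty\})^k$. Entering $v$ replaces the counter vector $r\in\mathbb N^k$ by $(r+d(v))_+$. If $d_i(v)=-\infty$, we say that $v$ **clears** counter $i$.

Play begins by entering $v_0$ with initial counters $r^0$. The owner of the current vertex chooses the next one. At a terminal vertex, Max wins if $r\neq0$, and Min wins otherwise.

**Assumption 1 ($K$-Regularity).** *Given a counter game and initial counters $r^0$, assume:*

1. *There are at most $K$ vertices and $K$ counters, finite updates have absolute value at most $K$, and $|r|\le K$ throughout every play.*
2. *The graph is bipartite, all in-degrees and out-degrees are at most 2, $v_0$ has no predecessor, and every predecessor of a terminal vertex has exactly one successor.*
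3. *Every directed cycle clears every counter.*
4. *Each non-terminal vertex $v$ comes with a number $\mu(v)\in\{0,\dots,K\}$ such that $|r|=\mu(v)$ whenever a play has just entered $v$.*

Condition 3 will stop errors from accumulating in bond holdings. Condition 4 will stop the stored data from disturbing prices.

### 3.2 Solution Concepts and Complexity

A player **wins from** a position if she can force a win within a bounded number of moves.

Let $M$ be a one-tape deterministic Turing machine with cells $0,1,2,\dots$. Its input $\mathsf w$ occupies cells $1,\dots,|\mathsf w|$. Its head starts at cell 0 and never moves to the left of it, and its configuration stays fixed once it halts. The **content** of a cell is its symbol, together with the state of $M$ if the head is there.

**Lemma 1.** *Given $M$, $\mathsf w$, and integers $J\ge|\mathsf w|+2$ and $D\ge1$, one can construct a counter game with $4D$ counters, and an encoding $r(t,j)$ of the pairs $0\le t,j<J^D$, with the following properties.*

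1. *With initial counters $r(t,j)$, the game is $K$-regular for some $K=O_M(DJ^2)$. The construction takes time $K^{O(1)}$.*
2. *Max wins if the content of cell $j$ at time $t$ is the symbol 1, and Min wins otherwise.*

*The same holds with zero initial counters, if $r(t,j)$ is made the update of $v_0$.*

## 4 Incomplete Markov Economies

### 4.1 Bond Economies

A **bond economy** comprises $n\ge2$ consumers, a finite set $Z$ of **shocks** with transition matrix $P$, and **endowments** $e_i(z)$ of a single commodity. Consumers trade a one-period riskless bond in zero net supply, subject to a common debt limit.

We choose units in which the debt limit is $1/n$. A consumer's **holding** $a_i$ is her bond position plus $1/n$. The debt limit then reads $a_i\ge0$, and market clearing reads $a\in\Delta_n$. If consumer $i$ arrives with holding $a_i^-$ and the bond price is $q$, she consumes

$$c_i=e_i(z)+\left(a_i^--\tfrac1n\right)-q\left(a_i-\tfrac1n\right).\tag{1}$$

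A **state** is a pair $(z,a^-)\in Z\times\Delta_n$. It is **debt-free** if $a^-=(1/n,\dots,1/n)$.

**Assumption 2 ($L$-Boundedness).** *We have $n\le L$, $|Z|\le L$, and $1/n+1/L\le e_i(z)\le L$ for all $i$ and $z$.*

In particular, every consumer can always repay her debt from current income.

### 4.2 Solution Concepts and Existence

Fix an initial state. A **history** is a finite sequence of shocks that begins with the initial shock and has positive probability. An **outcome** assigns to every history a price $q>0$ and holdings $a\in\Delta_n$ such that all consumptions in (1) are positive. Every outcome clears both markets.

Given prices, a **plan** for a consumer assigns to histories holdings in $[0,2]$ that give her positive consumption. Its **payoff** from a history is $\liminf_T\mathbb E\sum_{t=0}^T\beta^tu(c_t)$, with time counted from that history. As in Radner (1972), consumers take prices as given. The cap of 2 makes action spaces compact and does not affect the set of exact equilibria (Appendix B.2).

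**Definition 1 (Radner Equilibrium).** An outcome is an **$\varepsilon$-Radner equilibrium ($\varepsilon$-RE)** if, at every history, no consumer can raise her payoff by more than $\varepsilon$ by changing her plan from that history on. A $0$-RE is an exact Radner equilibrium.

**Definition 2 (Recursive Radner Equilibrium).** An **$\varepsilon$-recursive Radner equilibrium ($\varepsilon$-RRE)** is a map $(q,a):Z\times\Delta_n\to\mathbb R_{++}\times\Delta_n$ that generates an $\varepsilon$-RE from every initial state.

Numerical work usually measures error by Euler residuals. Let $\mathrm{MRS}_i=\beta\,\mathbb E[(c_i'/c_i)^{-\gamma}]$, where $c_i'$ is next period's consumption. An outcome is **$\eta$-Euler** if its consumptions are bounded away from zero and, for every history and every $i$,

$$\mathrm{MRS}_i\le(1+\eta)\,q,\qquad a_i>\eta\ \Longrightarrow\ q\le(1+\eta)\,\mathrm{MRS}_i.\tag{2}$$

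The two measures of error are polynomially related.

**Lemma 2.** *There is a constant $C$ such that, in every $L$-bounded economy:*

1. *If $0<\eta\le1$ and $\varepsilon\le\eta^2L^{-C}$, then every $\varepsilon$-RE is $\eta$-Euler and has consumptions at least $L^{-C}$.*
2. *If $0\le\eta<1/n$, then every $\eta$-Euler outcome with consumptions at least $c_0\in(0,1]$ has prices in $[(c_0/L)^C,(L/c_0)^C]$ and is an $\eta(L/c_0)^C$-RE.*

The next lemma is a standard existence result (cf. Magill and Quinzii, 1994; Levine and Zame, 1996). We include a proof for our form of the debt limit.

**Lemma 3.** *Every $L$-bounded economy has an exact Radner equilibrium from every initial state.*

### 4.3 Equilibrium Computation

**Theorem 1.** *For every $\varepsilon\in(0,1)$, every $L$-bounded economy has an $\varepsilon$-RRE. If the data are rational, a table describing one can be computed in time $(L/\varepsilon)^{O(n)}$ times a polynomial in the length of the input.*

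Our lower bound applies to a much more modest task.

**Definition 3 (Price Problem).** Fix rationals $q_{\rm lo}<q_{\rm hi}$. An instance of PRICE consists of integers $L$ and $1/\varepsilon$ in unary, an $L$-bounded economy whose data are multiples of $\varepsilon/L$, and a debt-free initial state. It is promised that the initial price is at least $q_{\rm hi}$ in every $\varepsilon$-RE, or at most $q_{\rm lo}$ in every $\varepsilon$-RE. The task is to decide which.

**Theorem 2.** *For all rational $\beta\in(0,1)$ and $\gamma>0$, there are rationals $0<q_{\rm lo}<q_{\rm hi}$ and constants $\alpha>0$ and $n_1$ such that:*

1. *PRICE is EXP-complete under polynomial-time many-one reductions.*
2. *For every fixed $n\ge n_1$, no algorithm solves the $n$-consumer instances of PRICE in time $O_n\big((L/\varepsilon)^{\alpha n}\big)$.*

Exact equilibria are $\varepsilon$-RE, and an $\varepsilon$-RRE generates an $\varepsilon$-RE. The lower bounds therefore apply to approximating, within $(q_{\rm hi}-q_{\rm lo})/3$, the initial price of *any* equilibrium, whether exact or approximate, recursive or history-dependent. Because all equilibria agree on the answer, no equilibrium selection rule helps.

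The hardness comes from partial insurance. With complete markets and no binding debt limits, the bond price is $\beta\,\mathbb E[(\sum_ie_i'/\sum_ie_i)^{-\gamma}]$. With no borrowing at all, autarky is supported by the price $\max_i\beta\,\mathbb E[(e_i'/e_i)^{-\gamma}]$.

One might still hope that equilibria have short descriptions that are merely hard to find. The next result addresses this hope. It applies to neural networks of polynomial size and precision with efficiently computable activations.

**Corollary 1.** *Suppose that, for all integers $L$ and $1/\varepsilon$, every $L$-bounded economy whose data are multiples of $\varepsilon/L$ has an $\varepsilon$-RRE with the following property: a circuit of size $\mathrm{poly}(L/\varepsilon)$ computes its price within $\varepsilon$ at all states whose holdings are multiples of $\varepsilon$. Then $\mathrm{EXP}\subseteq\mathrm{P/poly}$.*

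## 5 From Counter Games to Economies

### 5.1 Construction

Define the constants

$$p=\beta\,2^{-\lceil\gamma\rceil-1}\le\tfrac14,\qquad w=\frac{p}{\beta(1-p)^\gamma}\le\tfrac12,\qquad m=\left\lceil\frac{2^{15}}{p^2}\right\rceil,\qquad\zeta=\frac{33}{mp}<\frac p{512}.$$

Let $h_0$ be a sufficiently small power of $1/2$, depending only on $\beta$ and $\gamma$. The implicit constants in Lemmas 4–6 and their proofs do not depend on $h_0$. Put $n_0=53(m+2)+h_0^{-2}$.

Take a $K$-regular game $G$ with $k$ counters, and any $n$ with $n_0+k\le n\le K$. We define an $n$-consumer economy $\mathcal E(G)$, which does not depend on the initial counters.

**Gates.** Let $I=\lceil4\log_2K\rceil$. Prepend to $G$ a path $z_0\to\dots\to z_{I-1}\to v_0$ of Max vertices with zero updates. The vertices of the enlarged graph are called **gates**. Set $\mu=0$ on the new path and at terminal vertices.

Each gate has a **scale**. On the path, $h(z_i)=2^{-i}h_0$. Every vertex of $G$ has scale $h_*=2^{-I}h_0\le h_0K^{-4}$. Put

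$$\eta=h_*^7,\qquad\rho=h_*^{7+5\lceil\gamma\rceil}.$$

**Shocks.** Every gate is a shock. Every non-terminal gate $z$ has $m$ further shocks $z^1,\dots,z^m$, its **probes**, which have the same scale as $z$. Gates and probes are **market shocks**. Every market shock $z$ has its own **exit shock** $z^\dagger$. Finally, there is an absorbing shock $\bot$.

A market shock moves to its exit with probability $w$. A non-terminal gate also moves to its successor gates with total probability $\rho$, split equally, and to each of its probes with probability $\rho^2$. All remaining probability, from every shock, goes to $\bot$.

**Roles.** At a market shock $z$, a consumer is either **idle** or has one of two roles, which determine her endowments.

- A **saver** with parameters $(y,\theta)$ has
$$e(z)=y+\frac{1-p}n,\qquad e(z^\dagger)=\frac{y-\theta}{1-p}+\frac1n.$$
Her **focus** is the set $\{z^\dagger\}$.
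- A **forecaster** with parameters $(y,t)$ has as her focus a set $F$ of equally likely next market shocks, and
$$e(z)=(y+t)\left(\frac p{\beta P(z,F)}\right)^{1/\gamma}.$$
At each shock in $F$, she is a saver with the same $y$.

**Consumers.** The graph of gates has maximum degree 4. We can therefore greedily color it with 53 colors so that distinct gates within undirected distance 3 have different colors. For each color, create one **anchor**, one **sensor**, and $m$ **followers**, who serve all gates of that color. Create also one **keeper** for each counter. All other consumers are always idle.

For a gate $z$, write $h=h(z)$ and $g=(1-p)h/(mp)$. If $z$ is non-terminal, its successors have a common scale $h'$, and we put $\sigma=(h'/h)^6\in\{1,1/64\}$. Put $\vartheta=1/4$ if $z$ belongs to Max, and $\vartheta=3/4$ if it belongs to Min. Roles are assigned as follows, where the last five rows apply only to non-terminal $z$.

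| Consumer | Shock | Role |
|---|---|---|
| keeper $i$, if $z$ is a vertex of $G$ | $z$ | saver $(h^{-2},\ \max\{h\,d_i(z),-1\})$ |
| anchor of $z$ | $z$ | saver $(h^{-5},\ 1-\mu(z)h)$ |
| sensor of $z$ | $z$ | forecaster $(gh^{-6},\ g(1-2p+p\sigma\vartheta))$, focused on the successor gates |
| sensor of $z$ | each successor gate | saver $(gh^{-6},\ 2g)$ |
| sensor of $z$ | each probe $z^j$ | saver $(h^{-2},\ 0)$ |
| follower $j$ of $z$ | $z$ | forecaster $(h^{-4},\ h/m-p)$, focused on $\{z^j\}$ |
| follower $j$ of $z$ | $z^j$ | saver $(h^{-4},\ 0)$ |

By the coloring, nobody has two roles at one shock. For small $h_0$, every role played at a shock of scale $h$ satisfies

$$h^{-2}\le y\le h_*^{-5},\qquad|\theta|\le1,\qquad|t|\le1.\tag{3}$$

**Remaining endowments.** At a gate, an idle consumer who is not a follower receives $h_0^{-2}$. Every other idle consumer at a market shock receives $\rho^{-2/\gamma}$. Exit endowments not yet specified are $\rho^{-3/\gamma}$. All endowments at $\bot$ are $\rho^{-4/\gamma}$.

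### 5.2 Equilibrium Prices

We consider two kinds of initial state.

- **(A)** The debt-free state at $z_0$, when the initial counters are zero.
- **(B)** The state at $v_0$ in which keeper $i$ holds $h_*r_i^0$ and one always-idle consumer holds the remainder.

Fix an $\eta$-Euler outcome from such a state. At a history ending in a market shock of scale $h$, we measure the price by

$$x=1-(p/q)^{1/\gamma},\qquad X=x/h^6.$$

Both quantities increase with $q$. We call $X$ the **signal**. We first show that demands are nearly piecewise linear.

**Lemma 4.** *At every history ending in a market shock of scale $h$:*

1. *An idle consumer holds at most $\eta$.*
2. *A saver holds $a=(a^-+\theta-yx)_++O(h^2)$.*
3. *Let $a$ be a forecaster's holding, and let $\bar a'$ be the average of her next holdings over her focus. Then $a-p\bar a'\ge t-yx-O(h^2)$, with equality up to $O(h^2)$ if $a>\eta$.*

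Now consider a history ending in a non-terminal gate. Let $X_j$ be the signals at its successor gates, and let $\bar X$ be the average of the numbers $\min\{X_j,2\}$. Let $a_S$ be the holding of the gate's sensor.

**Lemma 5.** *At such a history, each follower of the gate holds*

$$\left(h/m-p\,a_S-h^2X\right)_++O(h^2),\tag{4}$$

*and*

$$(1-p)\,a_S\le g\left(1-X-p\sigma(\bar X-\vartheta)\right)_++O(h^2).\tag{5}$$

*If every $X_j\le2$, then (5) holds with equality up to $O(h^2)$.*

Equation (4) is the source of amplification. Suppose the price falls and the sensor buys one more bond. At probe $z^j$ she rolls it over, so follower $j$ buys one bond fewer there and consumes $p$ more. Anticipating this, follower $j$ buys $p$ fewer bonds today. Each follower cares about a different probe, so all $m$ of them respond to the same purchase. Their combined demand falls with the price, at a rate chosen to cancel the anchor's response.

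**Lemma 6.** *At a history ending in a terminal gate with counters $r$, we have $\big|X-|r|\big|\le\zeta$. At a history ending in a non-terminal gate, we have $-\zeta\le X\le1+\zeta$, and:*

1. *If $\bar X\ge\vartheta+1/8$, then $X\ge1-\zeta$.*
2. *If $\bar X\le\vartheta-1/8$ and every $X_j\le2$, then $X\le\zeta$.*

Max gates thus compute disjunctions and Min gates compute conjunctions, with no accumulation of error. Along the prepended path, the price scale $h^6$ grows from $h_*^6$ to the constant $h_0^6$.

**Theorem 3.** *There are powers of two $L,\,1/\varepsilon\le K^{O(1)}$, with $\varepsilon\le\eta$, for which the following holds. Every economy whose endowments and transition probabilities are within $\varepsilon$ of those of $\mathcal E(G)$ is $L$-bounded. In each of its $\varepsilon$-RE from a state of kind (A) or (B), the initial signal is at least $3/4$ if Max wins $G$, and at most $1/4$ if Min wins $G$.*

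In particular, hardness survives small perturbations of the data, and the hard economies can be chosen to have strictly positive transition matrices.

## 6 Conclusion

In one-bond economies with identical CRRA preferences, the worst-case cost of approximate equilibrium is $(L/\varepsilon)^{\Theta(n)}$. Searching a grid is optimal up to a constant in the exponent. No deterministic polynomial-time method can find equilibria on this whole class, and a randomized one would imply $\mathrm{BPP}=\mathrm{EXP}$.

These are worst-case results. Our economies have high interest rates, rare shocks, and polynomially large income differences, and the constant price gap is small. For approximate equilibria, we require small errors at every history, and we make no claim about errors that are small only on average. Theorem 1 finds outcomes with small regret, which need not be close to exact equilibria (Kubler and Schmedders, 2005). It remains to identify restrictions on income processes under which economies with many consumers are tractable.

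## A Related Work

**Recursive equilibrium.** Current shocks and portfolios need not be a sufficient state for exact equilibrium (Kubler and Schmedders, 2002), although they are under suitable assumptions with atomless shocks (Brumm et al., 2017). Duffie et al. (1994) enlarge the state and construct a self-justified set by iterated elimination. Kubler and Schmedders (2003) and Feng et al. (2014) develop this approach for computation. Kubler and Polemarchakis (2004) prove that approximate Markov equilibria exist in overlapping generations economies. Theorem 1 uses two ideas from this literature: iterated elimination, and recording the enlarged state in small perturbations of portfolios. Our addition is the running time and regret analysis.

**Computation of competitive equilibrium.** Approximate equilibrium is PPAD-complete for several classes of static markets (Chen et al., 2009; Chen et al., 2017; Deligkas et al., 2026), and deciding the existence of exact equilibria can be $\exists\mathbb R$-complete (Garg et al., 2017). These results use many commodities and heterogeneous preferences. Both classes lie within polynomial space, and neither is known to require superpolynomial time. Chen et al. (2017) identified non-monotone demand as a source of hardness, and our followers play a related role. Stationary equilibria of explicitly given stochastic games are PPAD-hard even at a constant discount factor (Daskalakis et al., 2023).

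**Solution methods in macroeconomics.** Chow and Tsitsiklis (1989) prove exponential lower bounds for dynamic programs whose primitives are available only through queries. Rust (1997) shows that randomization avoids such bounds for one class of programs. Query bounds do not apply to our economies, which are given by short tables. The guarantees of Goktas et al. (2025) concern stationary points, so Theorem 2 does not contradict them. Their pseudo-game also lets an individual deviation change the state on which prices depend, whereas we use the classical price-taking definition.

**Techniques.** The game on a computation table in Lemma 1 is due to Chandra et al. (1981), and we adapt it to Assumption 1. Stockmeyer and Chandra (1979) and Adachi et al. (1984) combined games with hierarchy theorems to prove unconditional lower bounds, the latter for each fixed value of a parameter. Controlling asset prices through income processes at autarky is familiar from Constantinides and Duffie (1996) and Krusell et al. (2011).

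## B Omitted Proofs

### B.1 Omitted Proofs from Section 3

**Proof of Lemma 1.** The content of cell $j$ at time $t$ is a fixed function $f$ of the contents of cells $j-1,j,j+1$ at time $t-1$. Up to time $J^D-1$ the head stays in the first $J^D$ cells, so we may read cell indices modulo $J^D$.

Write $t$ and $j$ with $D$ digits each in base $J$. Store a digit $b$ in a pair of counters as $(b,J-1-b)$. This defines $r(t,j)$.

A digit is *accessed* as follows. Max announces a value $b\in\{0,\dots,J-1\}$. Min may accept it, or she may test one of two claims: that the first counter is at least $b$, or that the second is at least $J-1-b$. The claim that counter $i$ is at least $b'$ is tested by a terminal vertex that adds $1-b'$ to counter $i$ and clears all the others. Max wins both tests if and only if her announcement is true. If Min accepts, the next vertex clears the pair, and the vertex after it writes a digit into the pair. This digit may depend on $b$.

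The vertices also record a claimed content $\kappa$, initially the symbol 1. The start vertex has zero update and leads to the first of a sequence of rounds, each with three steps.

1. Access every digit and rewrite it unchanged, recording whether $t=0$ and the value of $\min\{j,|\mathsf w|+1\}$. If $t=0$, stop. Max wins if and only if $\kappa$ is the initial content of cell $j$.
2. Max names contents $(\kappa_{-1},\kappa_0,\kappa_1)$ with $f(\kappa_{-1},\kappa_0,\kappa_1)=\kappa$, and loses if there are none. Min chooses $s\in\{-1,0,1\}$, and $\kappa$ becomes $\kappa_s$.
3. Access every digit again, least significant first, replacing $t$ by $t-1$ and $j$ by $j+s$ modulo $J^D$.

A win for Max is implemented by a terminal vertex with zero update, and a loss by one that clears every counter. The graph has $O_M(DJ^2)$ vertices and edges.

If $\kappa$ is the true content, Max wins by always telling the truth. If it is not, Min tests the first false digit announcement, and in step 2 she chooses a false entry, which must exist. In either case $t$ falls in every completed round, so the win takes boundedly many moves.

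Every cycle includes a full round, which gives condition 3 of Assumption 1. In every play, truthful or not, $|r|=2D(J-1)$ at each non-terminal vertex except the clearing vertices, where it is smaller by $J-1$. This gives condition 4. We give each clearing vertex its own writing vertex, so all predecessors of any vertex have the same $\mu$.

Finally, replace large out-degrees by binary trees owned by the same player, replace large in-degrees by binary merging trees, and subdivide every edge. All new vertices have zero update. This gives condition 2, preserves the other conditions and the winner, and increases the size by a constant factor. The last sentence of the lemma is immediate. ∎

### B.2 Omitted Proofs from Section 4: Existence and the Upper Bound

We begin with a lower bound on consumption that holds for finite and infinite horizons.

**Observation 1.** *Suppose a plan's consumptions are at most $\bar c$. Put*

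$$U=\max\{u(\bar c)-u(1/L),\,L^\gamma\},\qquad\tau=L\left(\frac{1-\beta}{4LU}\right)^{1/\gamma}\in(0,1).$$

*At any history where the consumer cannot gain more than $\tau$, she consumes $c\ge\tau/(2L)$. Hence $u'(c)=O(LU)$.*

*Proof.* Holding zero from now on gives consumption at least $1/L$ forever. In particular, the given plan has a finite payoff. Mix the zero plan into it with weight $\tau$. By concavity, utility falls by at most $\tau U$ in each later period. If $c<\tau/(2L)$, current utility rises by at least

$$u(\tau/L)-u(\tau/(2L))\ge\frac\tau{2L}\left(\frac\tau L\right)^{-\gamma}=\frac{2\tau U}{1-\beta}.$$

The net gain exceeds $\tau$, a contradiction. ∎

For a given consumer and history, write $A=q\,u'(c)$ and $B=\beta\,\mathbb E\,u'(c')$, so that $\mathrm{MRS}/q=B/A$. In any outcome, consumptions are at most $L^2$.

**Proof of Lemma 2.** *Part 1.* Observation 1 with $\bar c=L^2$ gives a lower bound $c_0=L^{-O(1)}\le1$ on consumption.

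Suppose (2) fails. Change the consumer's holding at this history alone by $\xi=\kappa\eta c_0/(1+q)$, upwards if $B>A$ and downwards otherwise. Here $\kappa$ is a small constant. The change is feasible, because $a\le1$ in the first case and $a>\eta$ in the second. It alters each affected consumption by at most $\kappa\eta c_0$, and so each marginal utility by a factor of at most $(1+\eta)^{1/3}$. The gain is therefore at least

$$\xi\max\{A,B\}\left((1+\eta)^{-1/3}-(1+\eta)^{-2/3}\right).$$

Since $\max\{A,B\}\ge\beta L^{-2\gamma}(1+q)/2$, the gain is at least $\eta^2L^{-O(1)}$. This exceeds $\varepsilon$ if $C$ is large enough.

*Part 2.* Some consumer holds at least $1/n>\eta$. Applying (2) to her gives the price bounds. Thus $A,B\le H$ for some $H=(L/c_0)^{O(1)}$.

Consider a deviation that changes holdings by $\xi_t\in[-a_t,2]$, with $\xi_{-1}=0$. By concavity and (1), its gain over periods $0,\dots,T$ is at most

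$$\mathbb E\sum_{t=0}^T\beta^tu'(c_t)(\xi_{t-1}-q_t\xi_t)=\mathbb E\sum_{t<T}\beta^t\xi_t(B_t-A_t)-\beta^T\,\mathbb E[A_T\xi_T].$$

If $\xi_t\ge0$ or $a_t>\eta$, then (2) gives $\xi_t(B_t-A_t)\le2\eta H$. Otherwise $|\xi_t|\le\eta$, and the same bound holds. The last term contributes at most $\beta^TH$. So the total gain is at most $2\eta H/(1-\beta)$.

When $\eta=0$, each term $\xi_t(B_t-A_t)$ is nonpositive without any upper bound on $\xi_t$. By Part 1, exact equilibria are $0$-Euler, so the cap on holdings does not affect them. ∎

**Proof of Lemma 3.** Truncate the economy at a date $T$, at which there is no trade and consumer $i$ consumes $e_i+a_i^--1/n$. Restrict all earlier prices to an interval $[q_-,q_+]$ with $q_->0$. Every affordable consumption is then at most $\bar c=L+2+q_+$.

Allowing zero consumption for the moment, each consumer maximizes an upper semicontinuous, strictly concave payoff over a compact convex set. She therefore has a unique optimal plan, and it is optimal from every history. By Observation 1, it satisfies $c\ge\tau/(2L)$ and $u'(c)=O(LU)$. These bounds do not depend on $q_-$, and $U=o(q_+)$ as $q_+\to\infty$. The zero plan satisfies the constraints $c\ge\tau/(2L)$ strictly, so the maximum theorem shows that optimal plans are continuous in prices.

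At each history, add the excess demand $\sum_ia_i-1$ to the price and project onto $[q_-,q_+]$. By Brouwer's theorem, this map has a fixed point. Suppose some market fails to clear there, and take a shortest history at which this happens.

If excess demand is positive, then $q=q_+$. The previous market cleared, so all current consumptions are at most $L^2$. Some consumer has a positive holding, and her first-order condition gives $q_+u'(L^2)\le B=O(LU)$. This is impossible for large $q_+$.

If excess demand is negative, then $q=q_-$ and nobody is at the cap. The first-order condition gives $\beta u'(\bar c)\le q_-\,O(LU)$. Having fixed $q_+$, we exclude this by taking $q_-$ small.

So all markets clear. Holdings are then below the cap, and $A\ge B$ and $a(A-B)=0$ before date $T$. Observation 1 with $\bar c=L^2$ bounds consumptions away from zero uniformly in $T$. The first-order conditions then confine prices to a compact subset of $\mathbb R_{++}$. A diagonal subsequence converges, as $T\to\infty$, to a $0$-Euler outcome. By Lemma 2, this is an exact equilibrium. ∎

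**Proof of Theorem 1.** By Lemma 2, exact equilibria have consumptions at least $c_0=L^{-O(1)}$ and prices in $[1/Q,Q]$, where $Q=L^{O(1)}$. Let $1/\delta$ be an integer, to be chosen. Fix a rounding map $R:\Delta_n\to\Delta_n\cap\delta\mathbb Z^n$ that moves each coordinate by at most $\delta$.

*Labels.* A **label** is a tuple $\lambda=(z,a^-,a,q)$ with $a^-,a\in\Delta_n\cap\delta\mathbb Z^n$ and $q\in\delta\mathbb Z\cap[1/(2Q),2Q]$, whose consumptions $c_i(\lambda)$, given by (1), are at least $c_0/2$. There are $(L/\delta)^{O(n)}$ labels.

A **witness** for $\lambda$ chooses, for each $z'$ with $P(z,z')>0$, a label $\lambda_{z'}$ beginning with $(z',a)$, such that for every $i$,

$$\hat B_i\le\hat A_i+\delta L^{C'},\qquad a_i>\delta\ \Longrightarrow\ \hat A_i\le\hat B_i+\delta L^{C'}.$$

Here $\hat A_i$ is $q\,u'(c_i(\lambda))$ rounded to $\delta\mathbb Z$, and $\hat B_i$ is the sum over $z'$ of the numbers $\beta P(z,z')u'(c_i(\lambda_{z'}))$, each rounded to $\delta\mathbb Z$. Every rounding follows a fixed rule with error at most $\delta$.

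*Elimination.* Repeatedly delete any label that has no witness among the remaining labels. To search for a witness, process the shocks $z'$ one at a time, keeping the set of attainable partial sums of the vector $\hat B$. These sums lie in a grid with $(L/\delta)^{O(n)}$ points. The whole procedure thus takes $(L/\delta)^{O(n)}$ operations. Store one surviving witness for each surviving label.

Take any exact equilibrium, and round its holdings by $R$ and its prices to $\delta\mathbb Z$. This changes consumptions, $A$, and $B$ by at most $\delta L^{O(1)}$. For a suitable constant $C'$, each rounded history is therefore a label witnessed by its rounded successors, so none of these labels is ever deleted. By Lemma 3, for every state $(z,a^-)$, some surviving label begins with $(z,R(a^-))$.

*Recursion.* Give the surviving labels distinct **tags** $a^\lambda\in\Delta_n$, each within $\delta/3$ of the label's holdings $a$. To do so, move distinct rational amounts of at most $\delta/3$ from a largest coordinate of $a$ to another coordinate.

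At a state $(z,a^-)$, select a label as follows. If $a^-$ is the tag of a label $\lambda$ whose stored witness includes the shock $z$, select $\lambda_z$. Otherwise, select the first surviving label that begins with $(z,R(a^-))$. Output the price and the tag of the selected label.

From any initial state, actual holdings are within $\delta$ of those in the selected labels, and the labels selected next form a witness for the current one. Consequently, consumptions are at least $c_0/4$ and $B\le A+\delta L^{O(1)}$. Moreover, $A\le B+\delta L^{O(1)}$ whenever $a_i>2\delta$. Since $A,B\ge L^{-O(1)}$, the outcome is $\delta L^{O(1)}$-Euler. By Lemma 2, it is an $\varepsilon$-RE for a suitable $\delta=\varepsilon L^{-O(1)}$. ∎

### B.3 Omitted Proofs from Section 5

We repeatedly use three consequences of the construction: $n\eta\le h_*^2$, $\rho h_*^{-5\gamma}\le\eta$, and every endowment is at least $h_0^{-2}/2$.

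**Proof of Lemma 4.** *Step 1: valuations at autarky.* For a given consumer, let

$$\nu(z)=e(z)^{-\gamma}\le1,\qquad V(z)=\beta\sum_{z'}P(z,z')\frac{\nu(z')}{\nu(z)}.$$

By (3), a saver at $z$ has $\nu(z),\nu(z^\dagger)=\Omega(h_*^{5\gamma})$. A follower has $\nu=O(\rho^2)$ at every gate, whether she is idle or a forecaster there.

For a consumer with a role at $z$, the sum $\sum_{z'}P(z,z')\nu(z')$ splits as follows.

| Role | Terms in the focus | All other terms |
|---|---|---|
| saver | $\Omega(h_*^{5\gamma})$ | $O(\rho)$ |
| sensor, as forecaster | $\Omega(\rho h_*^{5\gamma})$ | $O(\rho^2)$ |
| follower, as forecaster | $\Omega(\rho^2h_*^{5\gamma})$ | $O(\rho^3)$ |

The last row uses the fact that the follower is idle, with $\nu=\rho^2$, at the successor gates and at the other probes. In every row, the terms outside the focus make up a fraction $O(\eta)$ of the sum. The endowment formulas and (3) now give $V(z)=p+O(h^2)$.

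An idle consumer has $V(z)=O(\eta)$. Indeed, for a non-follower at a gate, the sum is $O(\rho)$ and $\nu(z)\ge h_*^{5\gamma}$. In the other idle cases, the sum is $O(\rho^3)$ and $\nu(z)=\rho^2$. At exit shocks everyone has $V=O(\rho)$, and at $\bot$ everyone has $V=\beta$. In particular, $V\le1$ everywhere.

*Step 2: consumption is close to endowment.* Let $\Gamma$ be the supremum of $e/c$ over all consumers and histories. It is finite, because consumption is bounded away from zero.

Suppose $\Gamma>2$, and choose a consumer and a history with $e/c>\max\{2,\Gamma/2\}$. By (1), $q(a-1/n)>e/2-1$. Hence $a>1/n>\eta$ and $q>h_0^{-2}/4-1$. But $c<2e/\Gamma$ and $c'\ge e'/\Gamma$, so (2) gives $q\le2\cdot2^\gamma V\le2^{\gamma+1}$. This is a contradiction for small $h_0$.

Thus $c\ge e/2$ everywhere. At any history, some consumer has $a\ge1/n$, and so $c\le e+1\le2e$. Applying (2) to her gives $q\le2\cdot4^\gamma$. By (1), $c=e+O(1)$ for all consumers at all histories.

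The estimates of Step 1 therefore hold with $\mathrm{MRS}$ in place of $V$. By (2), $q$ is within a factor $1+\eta$ of $\max_i\mathrm{MRS}_i$. So $q=O(\eta)$ at exit shocks. At a market shock someone has a role, so

$$q=p+O(h^2),\qquad x=O(h^2).$$

An idle consumer has $\mathrm{MRS}=O(\eta)$, so (2) forces $a\le\eta$. This proves Part 1.

*Step 3: savers.* By (1), a saver's consumptions now and at the exit are

$$c=y+a^--pa+O(h^2),\qquad c^\dagger=\frac{y-\theta}{1-p}+a+O(\eta).\tag{6}$$

Since $\beta w=p(1-p)^{-\gamma}$,

$$\left(\frac{\mathrm{MRS}}q\right)^{1/\gamma}=\frac{(1-x)\,c}{(1-p)\,c^\dagger}\,(1+O(\eta)).$$

Now $y\eta\le h^2$. So (2) says that $(1-p)c^\dagger-(1-x)c\ge-O(h^2)$, with equality up to $O(h^2)$ if $a>\eta$. By (6), the left side equals $a-(a^-+\theta-yx)+O(h^2)$. Together with $a\ge0$, this proves Part 2.

*Step 4: forecasters.* A forecaster is a saver at each shock in her focus. By (6), her consumptions there are $c_j=y+a-pa_j'+O(h^2)=y+O(1)$. Define $\tilde c$ by letting $\tilde c^{-\gamma}$ be the average of the $c_j^{-\gamma}$. Taylor expansion around $y$ shows that $\tilde c$ differs from the average of the $c_j$ by $O(1/y)$. Hence

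$$\tilde c=y+a-p\bar a'+O(h^2).$$

Her current consumption is $e+O(1)$, so the formula for her endowment $e$ gives

$$\left(\frac{\mathrm{MRS}}q\right)^{1/\gamma}=\frac{(1-x)(y+t)}{\tilde c}\,\big(1+O(\eta+1/e)\big).$$

Here $y\eta\le h^2$ and $y/e=O(\rho^{1/\gamma})=O(h^2)$. So (2) says that $\tilde c\ge y+t-yx-O(h^2)$, with equality up to $O(h^2)$ if $a>\eta$. This proves Part 3. ∎

**Proof of Lemma 5.** Let $a_F$ be the holding of follower $j$. Let $a_S'$, $a_F'$, and $x'$ denote values at the probe $z^j$. Everyone else is idle there, so Lemma 4 and market clearing give

$$a_F'=(a_F-h^{-4}x')_++O(h^2),\qquad a_S'=(a_S-h^{-2}x')_++O(h^2),\qquad a_F'+a_S'=1+O(h^2).$$

Since $a_F'\le1$, we have $x'\ge-2h^4$, and so $a_S'\le a_S+O(h^2)$. If $x'\le h^4$, the second equation gives $a_S'\ge a_S-O(h^2)$. If $x'>h^4$, then $a_F'=O(h^2)$, so $a_S'\ge1-O(h^2)\ge a_S-O(h^2)$. In both cases,

$$a_F'=1-a_S+O(h^2).$$

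Part 3 of Lemma 4 now gives $a_F\ge h/m-pa_S-h^2X-O(h^2)$, with equality up to $O(h^2)$ if $a_F>\eta$. This proves (4).

At successor gate $j$, the sensor holds

$$(a_S+2g-g\sigma X_j)_++O(h^2)\le a_S+2g-g\sigma\min\{X_j,2\}+O(h^2),\tag{7}$$

with equality up to $O(h^2)$ if $X_j\le2$. If $a_S\le\eta$, then (5) is trivial. Otherwise, Part 3 of Lemma 4 and (7) give

$$a_S\le p\,(a_S+2g-g\sigma\bar X)+g(1-2p+p\sigma\vartheta)-gX+O(h^2),$$

which implies (5). If every $X_j\le2$, the same lemma gives the reverse of this last inequality, whatever the value of $a_S$. Together with $a_S\ge0$, this gives equality in (5). ∎

**Proof of Lemma 6.** A history ending in a gate is a path in the graph of gates, so it determines a counter vector $r$, with $r=0$ on the prepended path. We prove each step below for all such histories before moving to the next step. Let $\Phi$ be the total holding of the current gate's followers. Let $\Sigma$ be the total holding of the sensors who have a role at the current gate.

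*Step 1: a crude lower bound on signals.* The anchor arrives with $a^-\le h^2$. This holds at the initial state, because $1/n\le h_0^2$ in case (A) and $a^-=0$ in case (B). It holds later because she was idle at the previous gate. By Lemma 4, she holds

$$(1-\mu h-hX)_++O(h^2).\tag{8}$$

This holding is at most 1, so $X\ge-\mu-1\ge-h^{-1/2}$.

*Step 2: sensors hold little.* Let $\ell\ge1$. Suppose the signal is at least $-\ell$ at the current history, at its parent (if any), and at all one-step extensions of either by a gate. We claim that

$$\Sigma\le32g\ell+O(h^2).\tag{9}$$

By (5) and $p\le1/4$, the current gate's own sensor holds at most $4g\ell+O(h^2)$.

There are at most two other sensors with a role, those of the predecessors $\tilde z$ of the current gate. Each has a parameter $\tilde g\le2g$. If the history came through $\tilde z$, its sensor arrives with at most $4\tilde g\ell+O(h^2)$, again by (5). If the history came through a different gate $z'$, she was idle at $z'$. Indeed, $z'$ and its predecessors are within distance 3 of $\tilde z$, and they differ from $\tilde z$ because the graph is bipartite. In an initial state of kind (B), she arrives with zero.

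By Part 2 of Lemma 4, each of these two sensors now holds at most $7\tilde g\ell+O(h^2)$. This proves (9).

*Step 3: the anchor is unconstrained.* Step 1 allows $\ell=2h^{-1/2}$ in (9), so $\Sigma=O(h^{1/2})$. By (4) and Step 1, $\Phi=O(h)$.

Keepers are idle on the prepended path. At a vertex of $G$, keeper $i$ holds

$$a_i=(a_i^-+\theta_i-h^4X)_++O(h^2),\qquad\theta_i=\max\{hd_i,-1\}.\tag{10}$$

By Step 1, $a_i\le(a_i^-+\theta_i)_++O(h^2)$. The map $a\mapsto(a+\theta_i)_+$ is nondecreasing and 1-Lipschitz, and it sends $h$ times the old counter to $h$ times the new one. When the counter is cleared, the map vanishes on all of $[0,1]$, which erases any past error.

Any $K+1$ consecutive vertices of a play contain a cycle, and hence a vertex that clears counter $i$. Therefore $a_i\le hr_i+O(Kh^2)$. Since $K\le h^{-1/4}$, the keepers together hold at most $h|r|+O(h^{3/2})=O(h^{1/2})$.

Idle consumers hold at most $n\eta\le h^2$ in total. By market clearing, the anchor holds at least $1/2$. So the positive part in (8) can be dropped, and $X\le1/h$.

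*Step 4: market clearing.* We now know that $|h^4X|\le h^3$ in (10). The argument of Step 3 therefore bounds the keepers' errors on both sides, and their total holding is $h|r|+O(h^{3/2})$. Adding up all holdings and dividing by $h$ gives

$$X=|r|-\mu+\frac\Phi h+\frac\Sigma h+O(h^{1/2}).\tag{11}$$

Since $|r|\ge\mu$, we get $X\ge-O(h^{1/2})\ge-\zeta$ at every history ending in a gate. We may thus take $\ell=1$ in (9), which gives

$$0\le\frac\Sigma h\le\frac{32}{mp}+O(h).\tag{12}$$

Recall that $\zeta=33/(mp)$. For small $h_0$, the remaining errors of order $h^{1/2}$ total less than $1/(mp)$.

At a terminal gate, $\mu=\Phi=0$, so $\big|X-|r|\big|\le\zeta$. At a non-terminal gate, $|r|=\mu$, and (4) gives $\Phi\le h+O(h^2)$. So $X\le1+\zeta$.

*Step 5: the threshold.* At a non-terminal gate, (4) and the definition of $g$ now give

$$\frac\Phi h=\left(1-\frac{(1-p)\,a_S}g\right)_++O(h).$$

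Combine this with (5), (11), (12), and the identity $(1-W_+)_+=\operatorname{clip}(1-W)$. We obtain

$$X\ge\operatorname{clip}\big(X+p\sigma(\bar X-\vartheta)\big)-\zeta.$$

If every $X_j\le2$, we also obtain

$$X\le\operatorname{clip}\big(X+p\sigma(\bar X-\vartheta)\big)+\zeta.$$

If $\bar X\ge\vartheta+1/8$, the first inequality gives $X\ge\min\{X+p/512,\,1\}-\zeta$. Since $\zeta<p/512$, this forces $X\ge1-\zeta$. If $\bar X\le\vartheta-1/8$ and every $X_j\le2$, the second gives $X\le\max\{X-p/512,\,0\}+\zeta$. This forces $X\le\zeta$. ∎

**Proof of Theorem 3.** First consider an $\eta$-Euler outcome of $\mathcal E(G)$ itself. We claim that $X\ge1-\zeta$ at every history from whose position Max wins, and $X\le\zeta$ at every history from whose position Min wins. We use induction on the number of moves needed to force the win.

At terminal gates, the claim follows from Lemma 6. At a gate with one successor, the induction hypothesis and Lemma 6 give the claim for either value of $\vartheta$.

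At a gate with two successors, both successors are non-terminal, so their signals lie in $[-\zeta,1+\zeta]$. The induction hypothesis gives the following bounds.

| Owner | Max wins | Min wins |
|---|---|---|
| Max ($\vartheta=1/4$) | $\bar X\ge1/2-\zeta$ | $\bar X\le\zeta$ |
| Min ($\vartheta=3/4$) | $\bar X\ge1-\zeta$ | $\bar X\le1/2+\zeta$ |

Since $\zeta<1/8$, Lemma 6 gives the claim in all four cases.

Next, $1/h_*$ and $1/\rho$ are $K^{O(1)}$. So there is a power of two $L=K^{O(1)}$ such that all economies within distance 1 of $\mathcal E(G)$ are $L$-bounded. Choose $\varepsilon=K^{-O(1)}$, a power of $1/2$, smaller than both $\rho^2$ and $\eta^2L^{-C''}$ for a large constant $C''$.

By Lemma 2, an $\varepsilon$-RE of a perturbed economy is $(\eta/4)$-Euler and has consumptions in $[L^{-C},L^2]$. Every history of $\mathcal E(G)$ is also a history of the perturbed economy, because its positive transition probabilities are at least $\rho^2$. Keep the prices and holdings at these histories, and restore the original endowments and probabilities. Each consumption changes by at most $\varepsilon$, and each $\mathrm{MRS}$ changes by a relative amount of at most $\varepsilon L^{O(1)}$. The result is an $\eta$-Euler outcome of $\mathcal E(G)$ with the same initial price, so the claim applies. ∎

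### B.4 Omitted Proofs from Section 4: The Lower Bounds

**Proof of Theorem 2.** The price at $z_0$ is $p(1-h_0^6X)^{-\gamma}$. Choose rationals such that

$$p\left(1-\tfrac14h_0^6\right)^{-\gamma}\le q_{\rm lo}<q_{\rm hi}\le p\left(1-\tfrac34h_0^6\right)^{-\gamma}.$$

They depend only on $\beta$ and $\gamma$.

Let $M$ be a one-tape machine that halts with its head on cell 0, and with the symbol 1 in cell 1 if and only if it accepts. Given an input of length $N$, put $J=N+2$, and suppose that $M$ halts in fewer than $J^D$ steps. Apply Lemma 1 with $(t,j)=(J^D-1,1)$ and zero initial counters.

For any $n\ge n_0+4D$, increase $K$ to at least $n$ and form $\mathcal E(G)$. With $L$ and $\varepsilon$ from Theorem 3, round the data to multiples of $\varepsilon/L$, adjusting the transitions to $\bot$ so that rows sum to one. Each number changes by at most $\varepsilon$. By Theorem 3, we obtain an instance of PRICE whose price is high if and only if $M$ accepts. Both $L/\varepsilon$ and the time taken by this reduction are at most $K^{C_1}$, where $C_1$ depends only on $\beta$ and $\gamma$.

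*Part 1.* For a language in EXP, we may take $D$ polynomial in $N$ and $n=n_0+4D$. The reduction then runs in polynomial time, which proves hardness. For membership, compute an $\varepsilon$-RRE by Theorem 1 and read its price at the initial state.

*Part 2.* Fix a large $n$, and let $s=\lfloor(n-n_0-12)/8\rfloor$. Take a language decidable in time $O(N^{s+1})$ but not in time $O(N^s)$. Some one-tape machine decides it in time $O_n(N^{2s+2})$. For all sufficiently large $N$, we can therefore use $D=2s+3$, which satisfies $n_0+4D\le n$. Then $K=O_n(N^2)$.

Put $\alpha=1/(32C_1)$. An algorithm for $n$-consumer instances running in time $O_n((L/\varepsilon)^{\alpha n})$ would decide the language in time

$$O_n\big(N^{2C_1}+N^{n/16}\big).$$

For all $n$ above a constant $n_1$, both exponents are at most $s$. This contradicts the choice of the language. ∎

**Proof of Corollary 1.** Take a language in EXP. There is a one-tape machine that, on input $1^N$, writes the language's truth table for length $N$ into cells $1,\dots,2^N$ and halts on cell 0 within $2^{\mathrm{poly}(N)}$ steps. Apply Lemma 1 with $J=N+2$ and a sufficiently large $D=\mathrm{poly}(N)$, and build and round $\mathcal E(G)$ as above. This economy depends only on $N$, and $L/\varepsilon=\mathrm{poly}(N)$.

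The $j$th string of length $N$ belongs to the language if and only if Max wins with initial counters $r(J^D-1,j)$. The corresponding state of kind (B) can be computed from the string in polynomial time. Its holdings are multiples of $h_*$, and hence of $\varepsilon$.

An $\varepsilon$-RRE generates an $\varepsilon$-RE from each of these states. By Theorem 3, its prices for members and for non-members are separated by a gap of $\Omega(h_*^6)$. Since $\varepsilon\le h_*^7$, this gap exceeds $4\varepsilon$ for small $h_0$. Comparing the output of the assumed circuit with a threshold therefore decides the language on inputs of length $N$ with a polynomial-size circuit. ∎
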